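# One Bit Versus Three Levels: Optimal Widening Rates for Quantized Random Features Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Akhtiamov, Ghane and Hassibi find that one-bit hidden weights cost a Random Features model nothing asymptotically, when the labels are generated with the model's own hidden weights. We instead keep the labels of the full-precision model, let the quantized layer be $M$ times wider, and determine how fast the optimal test error decreases with $M$. In their setting, with one hidden layer and isotropic Gaussian inputs, the fraction of the nonlinear part of the labels that is lost is $\Theta(1/M)$ for weights in $\{-1,+1\}$, but only $\exp(-M^{1-o(1)})$ for weights in $\{-1,0,+1\}$. This separation comes from a general phase transition. Every weight format with $q$ levels has a critical degree. For polynomial activations below that degree, width converts into precision at nearly the information-theoretic rate. Above it, the error decays polynomially. For one-bit weights, ternary weights and learned codebooks of any size, the exponent is exactly $q-1$. All bounds hold in the proportional regime, and the lower bounds place no restriction on the last layer.

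## 1 Introduction

Low-precision weights are a standard way to shrink a neural network. Two of the most aggressive formats in use are one-bit weights [Wang et al., 2023] and ternary weights [Ma et al., 2024]. Accuracy lost to quantization is often recovered by making the network wider [Mishra et al., 2018]. A ternary weight carries only 1.58 bits, so one might expect a constant factor in width to make up the difference between the two formats. We show that it does not.

We work with the Random Features model [Rahimi and Recht, 2007], in which the hidden weights are random and only the last layer is trained. Akhtiamov et al. [2025] quantize the hidden weights to one bit, keep the last layer in full precision, and conclude that the asymptotic test error is unchanged. Their labels are generated with the hidden weights of the model being trained, so quantizing the model also changes the labels. This suggests the following question.

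> *Keep the labels of the full-precision model. If the quantized layer may be $M$ times wider and is chosen optimally, how fast does the test error decrease with $M$, and how does the rate depend on the number of levels?*

Their model indicates where to look. Its activation is odd and its preactivations are small, so each neuron is a linear function plus a cubic correction. Any format can match the linear part. Degree three turns out to lie strictly between the critical degrees of the one-bit and ternary formats. We obtain two results.

1. **An Exponential Separation Between One-Bit and Ternary Weights:** To recover all but a fraction $\varepsilon$ of the nonlinear part of the labels in high dimension, a one-bit layer must be $\Theta(1/\varepsilon)$ times wider than the original. A ternary layer needs a factor of only $(\log(1/\varepsilon))^{1+o(1)}$.
2. **Rates for Any Number of Levels:** For polynomial activations, the error is nearly exponentially small in $M$ below an algebraically defined critical degree, and polynomial in $M$ above it. For every format with $q$ levels and every sufficiently large degree, the error is $M^{-(q-1)+o(1)}$. Each additional level buys one order of convergence.

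Section 2 defines the model and the critical degree, and Section 3 discusses earlier work. Section 4 states the theorems, and Section 5 explains the method. Complete proofs are in the appendices.

## 2 Preliminaries

Vectors and tensors carry the Euclidean norm. We write $\mathrm{Sym}$ for the orthogonal projection onto symmetric tensors. Positive constants $c,C$ may change from line to line. They depend only on the weight format, the activation, the degree $k$ and the aspect ratio bound $\gamma$ introduced below.

### 2.1 Weight Formats and the Critical Degree

**Definition 1.** A *format with $q\ge2$ levels* is a nonempty collection of $q$-element subsets of $\mathbb R$, called *codebooks*. A vector is *admissible* if all of its entries lie in a single codebook.

An *identity* of the format is a nonzero homogeneous polynomial $\Delta(t_1,\dots,t_n)$, in any number of variables, that vanishes on $A^n$ for every codebook $A$. The *critical degree* $D$ is the least degree of an identity. We write $D'$ for the least degree of an identity in which each variable has degree at most $q$.

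The *one-bit* format has the single codebook $\{-1,1\}$, and the *ternary* format has the single codebook $\{-1,0,1\}$. In the format of *free codebooks*, every $q$-element set is allowed, so each neuron may use its own lookup table.

**Lemma 1.** *Every format satisfies $q\le D\le D'\le q(q+1)/2$. For one-bit weights, $D=D'=2$. For ternary weights, $D=D'=4$. For free codebooks, $D=D'=q(q+1)/2$.*

### 2.2 Problem Setting

- **Inputs.** We take $x\sim\mathcal N(0,\sigma^2I_d)$. The normalization of Akhtiamov et al. [2025] is $\sigma^2=1/d$. The choice $\sigma=1$ gives preactivations of order one.
- **Ground truth.** The label is $y=a_*^\top\phi(Wx)$. The matrix $W\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and rows $w_i$. The vector $a_*\sim\mathcal N(0,I_p/p)$ is independent of $W$.
- **Quantized layer.** It has at most $Mp$ neurons $\psi_j(x)=\phi(\alpha_j s_j^\top x+\beta_j)$. The vectors $s_j$ are admissible, and the scales $\alpha_j$ and biases $\beta_j$ are real. The layer may depend on $W$ in any way. As with taking signs, it is chosen before the labels are seen.
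- **Performance metric.** The last layer $b$ is real and unrestricted. The optimal test error is
$$
\mathcal E(M)=\mathbb E_W\ \inf_{\text{quantized layers}}\ \mathbb E_{a_*}\min_b\ \mathbb E_x\big(b^\top\psi(x)-y\big)^2 .
$$
Lower bounds on $\mathcal E(M)$ therefore apply to every method of training the last layer, at every sample size.
- **Scaling.** We assume $1\le p\le\gamma d$ for a fixed $\gamma\ge1$.

Averaging over $a_*$ gives, with distances taken in $L^2$,
$$
\mathcal E(M)=\mathbb E_W\inf\frac1p\sum_{i=1}^p\operatorname{dist}^2\big(\phi(w_i^\top\cdot),\ \operatorname{span}_j\psi_j\big).\tag{1}
$$

### 2.3 Hermite Expansions and Tensor Powers

Let $h_k$ be the orthonormal Hermite polynomials, and let $z\sim\mathcal N(0,I_d)$. For unit vectors $v_j$ and square-integrable functions $f_j=\sum_k\hat f_j(k)h_k$, we have the standard identity
$$
\mathbb E\Big(\sum_jf_j(v_j^\top z)\Big)^2=\sum_{k\ge0}\Big\|\sum_j\hat f_j(k)\,v_j^{\otimes k}\Big\|^2.\tag{2}
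$$
For a finite set $S\subset\mathbb R^d$ and a unit vector $u$, define
$$
V_k(S)=\operatorname{span}\{s^{\otimes k}:s\in S\},\qquad \delta_k(u,S)=\operatorname{dist}\big(u^{\otimes k},V_k(S)\big).
$$
Since $V_{k+1}(S)\subset V_k(S)\otimes\mathbb R^d$, we have
$$
\delta_k(u,S)\le\delta_{k+1}(u,S).\tag{3}
$$
Put $u_i=w_i/\|w_i\|$. The degree-$k$ analogue of (1) is
$$
\mathcal T_k(M)=\mathbb E_W\inf_S\frac1p\sum_{i=1}^p\delta_k(u_i,S)^2,
$$
where $S$ ranges over sets of at most $Mp$ admissible vectors.

## 3 Related Works

The closest work is Akhtiamov et al. [2025]. It compares Gaussian and Rademacher models of equal width, each with its own labels. Our results concern a different quantity, and they neither use nor contradict its theorem.

Whether restricted directions suffice at *unlimited* width is a classical question. Sums of ridge functions with directions in a given set are dense exactly when no nonzero homogeneous polynomial vanishes on that set [Vostrecov and Kreines, 1961; Lin and Pinkus, 1993]. Our critical degree is the first degree at which this obstruction appears. Yayla et al. [2021] show that binarized networks with one hidden layer are not universal on real inputs, and Zhang [2026] proves a non-universality result for weights in $\{0,1\}$. These results do not give rates in the width.

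Sampling neurons at random gives squared error of order $1/M$ [Pisier, 1981; Barron, 1993]. We show that for one-bit weights no choice of neurons beats this order from degree three on. With three or more levels, it can be beaten at every degree.

Many quantitative results on quantized networks trade precision for *depth*. Ding et al. [2019] simulate a real weight by a small quantized subnetwork, and Güntürk and Li [2021] approximate smooth functions by multilayer one-bit networks. Ou et al. [2024] and Soltanalian [2026] study depth–precision trade-offs. In our model, quantized neurons can be combined only after the nonlinearity, so weights cannot be simulated in this way. To our knowledge, neither the separation between one-bit and ternary weights nor the exponent $q-1$ was previously known.

## 4 Main Results

The first theorem uses the activations and the normalization of Akhtiamov et al. [2025], together with a nondegeneracy condition that holds for $\tanh$.

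**Theorem 1.** *Let $\phi\in C^5(\mathbb R)$ be odd, with bounded first, third and fifth derivatives and with $\phi'(0)\phi'''(0)\ne0$. Let $\sigma^2=1/d$ and $d/\gamma\le p\le\gamma d$. There are constants $c,C$ such that, for $C\le M\le cd$,*
$$
\begin{aligned}
\text{one-bit weights:}\qquad&\frac cM\le d^3\mathcal E(M)\le\frac CM,\\[1mm]
\text{ternary weights:}\qquad&e^{-CM}\le d^3\mathcal E(M)\le\exp\Big(-\frac{M}{(\log M)^C}\Big)+\frac C{d^2}.
\end{aligned}
$$

**Remark 1.** In this normalization the labels have variance of order $d^{-1}$, and their nonlinear part has variance of order $d^{-3}$. Up to constants, $d^3\mathcal E(M)$ is thus the lost fraction of whatever the model adds to a linear predictor. In the next theorem the nonlinear part is of the same order as the labels.

**Theorem 2.** *Fix a format with $q$ levels, let $\phi$ be a polynomial of degree $k\ge2$, and let $\sigma=1$. There are constants $c,C$ such that the following hold for $1\le p\le\gamma d$ and $C\le M\le cd$.*

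*(a) If $k<D$, then*
$$
e^{-CM}\le\mathcal E(M)\le\exp\big(-M/(\log M)^C\big).
$$

*(b) If $k>D$, then*
$$
cM^{-(D-1)}\le\mathcal E(M)\le(\log M)^CM^{-(q-1)}.
$$

*(c) If $k>D'$, then*
$$
cM^{-(q-1)}\le\mathcal E(M)\le(\log M)^CM^{-(q-1)}.
$$

*When $q=2$, the factor $(\log M)^C$ in (b) and (c) can be replaced by $C$.*

Together with Lemma 1, this gives the following rates.

| Format | Degrees with error $\exp(-M^{1-o(1)})$ | Degrees with polynomial error | Polynomial rate |
|---|---|---|---|
| One-bit | see Remark 3 | $k\ge3$ | $\Theta(M^{-1})$ |
| Ternary | $k=2,3$ | $k\ge5$ | $M^{-2+o(1)}$ |
| Free codebooks | $2\le k<q(q+1)/2$ | $k>q(q+1)/2$ | $M^{-(q-1)+o(1)}$ |

In particular, the one-bit and ternary rates are determined for every nonlinear odd polynomial activation.

**Remark 2.** Widening by a factor $M$ stores $\Theta(M)$ bits per original hidden weight. Below the critical degree, this yields $M^{1-o(1)}$ bits of accuracy. Above it, only $\Theta(\log M)$ bits are obtained. Learning the codebooks can raise the critical degree, but it does not change the exponent at high degree.

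**Remark 3.** The critical degree itself behaves differently, because neurons can share resources there. For one-bit weights and $k=D=2$, the error is $\Theta(1/M)$ when $p$ is bounded. When $p\ge d/\gamma$, it is at most $\exp(-M/(\log M)^C)+C/d$. Hence the strict inequalities in (b) and (c) cannot be dropped. Appendix D proves both statements.

## 5 Our approach and contributions

By (2), both theorems reduce to the following statement about tensors.

**Theorem 3.** *Fix a format with $q$ levels and a degree $k\ge2$. For $1\le p\le\gamma d$ and $C\le M\le cd$:*

1. *If $k<D$, then $\mathcal T_k(M)\le\exp(-M/(\log M)^C)$.*
2. *$\mathcal T_k(M)\le(\log M)^CM^{-(q-1)}$, and also $\mathcal T_k(M)\le C/M$.*
3. *If there is an identity of degree less than $k$ in which each variable has degree at most $\mu$, then $\mathcal T_k(M)\ge cM^{-(\mu-1)}$.*
4. *$\mathcal T_k(M)\ge e^{-CM}$.*

**Fast multiplication.** Each entry of $u^{\otimes k}$ is a product of $k$ numbers. Expanding each number into $m$ digits would use about $m^k$ neurons. The multiplication algorithm of Toom [1963] and Cook [1966] reduces this to $m^{1+o(1)}$. Its interpolation steps are linear, so the last layer can perform all of them.

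**Splitting coordinates.** At any degree, $q$ levels can represent a product in which no coordinate is used by $q$ factors. We tile most of the index set by such products, using the tree algorithm for collision resolution [Capetanakis, 1979]. One more round roughly doubles the number of neurons, while a collision of $q$ indices survives the round with probability $2^{-(q-1)}$. This is the source of the exponent.

**A separating tensor of small norm.** An identity gives a tensor orthogonal to all admissible powers, but its norm grows with $d$. For one neuron and one-bit weights, the way around this is the familiar fact that a low-rank matrix with a large diagonal has a large Frobenius norm [Alon, 2009]. That fact alone gives no bound independent of $d$ in the proportional regime.

Our main new step is to build the tensor through a chain of multiplication maps, projecting onto the powers of the network's weight vectors after each one. Each map has only a small multiple of $p$ singular values above $C\sqrt M$. One additional linear factor lets us avoid all of these exceptional directions at once. This makes the bound depend on the ratio $M$ and not on the width $Mp$.

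Part 4 is a counting argument.

## 6 Conclusion and Future Works

With the labels held fixed, the third level of a ternary weight changes the cost of accuracy from polynomial to nearly logarithmic. The cause is algebraic: one-bit weights satisfy an identity of degree two, while ternary weights satisfy none below degree four.

Several questions remain. We do not know which logarithmic factors in Theorem 2 are necessary. For formats other than one-bit, we have not determined the rate at $k=D$ in the proportional regime. For formats with $D<D'$, we have only bounded the exponent in the range $D<k\le D'$. Our constructions may use large last-layer weights, and it would be useful to know the rates under a norm constraint. Finally, our lower bounds concern one hidden layer that is quantized before the labels are seen, so they do not cover quantization-aware training or deeper models.

## A Scheme of the proofs

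This appendix proves Lemma 1 and deduces Theorems 1 and 2 from Theorem 3. Appendices B and C prove Theorem 3.

The condition $C\le M\le cd$ lets us assume that $M$ and $d$ are large. Write $w_i=(w_i',w_i'')$, where $w_i'$ consists of the first $\lfloor d/2\rfloor$ coordinates. By standard Gaussian concentration, with probability at least $1-Ce^{-cd}$,
$$
\|W\|_{\rm op}\le2+\sqrt\gamma\qquad\text{and}\qquad\tfrac12\le\|w_i'\|\le\|w_i\|\le2\quad\text{for all }i.\tag{4}
$$

### A.1 Proof of Lemma 1

A nonzero polynomial of degree less than $q$ in each variable cannot vanish on $A^n$ when $|A|=q$. Hence $D\ge q$. By the pigeonhole principle, $\prod_{1\le l<l'\le q+1}(t_l-t_{l'})$ is an identity. It has degree $q$ in each variable, so $D'\le q(q+1)/2$.

The one-bit format has the identity $t_1^2-t_2^2$. The ternary format has the identity $t_1t_2(t_1^2-t_2^2)$. Suppose it also had a cubic identity. Replacing each monomial $t_l^3$ by $t_l$ would give a nonzero polynomial of degree at most two in each variable that vanishes on $\{-1,0,1\}^n$. This is impossible.

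For free codebooks, the value of $D$ follows from a theorem of Kleitman and Lovász [Lovász, 1994]. Here is a direct argument. Among identities of degree $D$, choose $\Delta$ with the fewest variables $n$. Then $n\ge q+1$, since otherwise $\Delta$ vanishes everywhere. By minimality, setting two variables equal gives the zero polynomial. Every difference $t_l-t_{l'}$ therefore divides $\Delta$, and $D\ge\binom n2\ge q(q+1)/2$. ∎

### A.2 Proof of Theorems 1 and 2

The radii $\rho_i=\|w_i\|$ are independent of the directions $u_i$. Write $x=\sigma z$, and let $c_r(\rho)$ be the $r$-th Hermite coefficient of $t\mapsto\phi(\sigma\rho t)$. Each quantized neuron is a function of $s_j^\top z$. Keeping only the term of degree $k$ in (2), and using (1), gives
$$
\mathcal E(M)\ge\mathbb E\big[\min_ic_k(\rho_i)^2\big]\,\mathcal T_k(M).\tag{5}
$$

**Theorem 2.** Here $c_k(\rho)$ is a nonzero constant times $\rho^k$. By (4) and (5), $\mathcal E(M)\ge c\,\mathcal T_k(M)$.

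The shifts $\phi(t),\phi(t+1),\dots,\phi(t+k)$ span all polynomials of degree at most $k$, as one sees by taking finite differences. Use these $k+1$ neurons for each $s\in S$. By (2) and (3), the squared error for the $i$-th feature is at most
$$
\sum_{r\le k}c_r(\rho_i)^2\,\delta_r(u_i,S)^2\le C(1+\rho_i^{2k})\,\delta_k(u_i,S)^2.
$$
Choosing $S$ from the directions alone gives $\mathcal E(M)\le C\,\mathcal T_k(M/(k+1))$. Now apply Theorem 3, with $\mu=D$ for (b) and $\mu=q$ for (c).

**Theorem 1.** The even Hermite coefficients vanish. For $Z\sim\mathcal N(0,1)$, Gaussian integration by parts gives
$$
c_3(\rho)=\frac{(\sigma\rho)^3}{\sqrt6}\,\mathbb E\phi'''(\sigma\rho Z),\qquad
\sum_{r\ge5}c_r(\rho)^2\le\frac{(\sigma\rho)^{10}}{5!}\|\phi^{(5)}\|_\infty^2.
$$
For large $d$ and $\rho\in[1/2,2]$, we have $c_3(\rho)^2\ge cd^{-3}$. Hence $d^3\mathcal E(M)\ge c\,\mathcal T_3(M)$.

For the upper bound, take $S$ with $|S|\le Mp/4$, again chosen from the directions alone. Add $d$ admissible vectors that span $\mathbb R^d$. These exist because $q\ge2$. For each vector, use two neurons with scales $\alpha$ and $2\alpha$. If $M\ge4\gamma$, there are at most $Mp$ neurons in total. As $\alpha\to0$,
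$$
\frac{\phi(\alpha t)}\alpha\to\phi'(0)\,t,\qquad\frac{\phi(2\alpha t)-2\phi(\alpha t)}{\alpha^3}\to\phi'''(0)\,t^3
$$
in Gaussian $L^2$. In the limit, $h_1$ and $h_3$ are thus available along every chosen direction. The component of degree one is matched exactly, and (2) gives
$$
d^3\mathcal E(M)\le C\,\mathcal T_3(M/4)+Cd^{-2}.
$$
Theorem 3 with $k=3$ and Lemma 1 finish the proof. ∎

## B Upper Bounds

We treat each direction separately and take the union of the resulting sets. It therefore suffices to find, for a uniformly random unit vector $u$, a set $S$ of at most $M$ admissible vectors for which $\mathbb E\,\delta_k(u,S)^2$ is small.

### B.1 Digits and building blocks

Put $g=\sqrt d\,u$ and $\kappa=\frac1d\sum_jg_j^4$. Then $\kappa\ge1$, and every moment of $\kappa$ is bounded uniformly in $d$. Write $|g_j|=\sum_{r\in\mathbb Z}2^r\xi_{jr}$ in binary, and define the *digit vectors*
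$$
u^{(r)}_j=\operatorname{sign}(g_j)\,2^r\xi_{jr}/\sqrt d.
$$
Each digit vector takes at most three values, and $u=\sum_ru^{(r)}$.

The truncation $v=\sum_{r=-m}^{m-1}u^{(r)}$ satisfies $|v_j|\le|u_j|$. The error $\sqrt d\,|u_j-v_j|$ is at most $2^{-m}$ if $|g_j|<2^m$, and at most $|g_j|$ otherwise. Hence
$$
\|u^{\otimes k}-v^{\otimes k}\|^2\le k^2\|u-v\|^2\le k^24^{-m}(1+\kappa).\tag{6}
$$

**Lemma 2.**

*(a) Suppose that $k<D$ and that $v$ takes at most $n$ values. Then $v^{\otimes k}\in V_k(S)$ for a set $S$ of at most $n^k$ admissible vectors.*

*(b) Suppose that each of $v_1,\dots,v_k$ takes at most three values, and that no coordinate lies in the support of $q$ of them. Then $\mathrm{Sym}(v_1\otimes\dots\otimes v_k)\in V_k(S)$ for a set $S$ of at most $q^{3^k}$ admissible vectors.*

*Proof.* Let $f_1,\dots,f_n$ be the indicator vectors of the cells of a partition of $[d]$. For a multi-index $\alpha$ with $|\alpha|=k$, put $f^\alpha=\mathrm{Sym}\big(\bigotimes_lf_l^{\otimes\alpha_l}\big)$. Then
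$$
\Big(\sum_lt_lf_l\Big)^{\otimes k}=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,t^\alpha f^\alpha.\tag{7}
$$
The vector $\sum_lt_lf_l$ is admissible whenever $t\in A^n$ for a codebook $A$.

(a) Partition $[d]$ into the level sets of $v$. There is no identity of degree $k$. Therefore the vectors $(t^\alpha)_{|\alpha|=k}$, with $t\in\bigcup_AA^n$, span their ambient space, whose dimension is at most $n^k$. Choose a basis among them. By (7), the corresponding powers span every $f^\alpha$, and so their span contains $v^{\otimes k}$.

(b) Partition $[d]$ into the joint level sets of $v_1,\dots,v_k$, so that $n\le3^k$. The symmetrized product is a combination of tensors $f^\alpha$ with all $\alpha_l\le q-1$. Fix such an $\alpha$ and one codebook $A$.

We extract a coefficient, as in the Combinatorial Nullstellensatz [Alon, 1999]. For each $l$, choose a linear functional $\lambda_l$ on functions on $A$ such that $\lambda_l(t^r)=\mathbf 1\{r=\alpha_l\}$ for $0\le r\le q-1$. Every other multi-index $\beta$ of degree $k$ has $\beta_l<\alpha_l$ for some $l$. Applying $\bigotimes_l\lambda_l$ to (7) therefore expresses $f^\alpha$ through the $q^n$ powers indexed by $t\in A^n$. ∎

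### B.2 Below the critical degree

**Lemma 3.** *There are constants $m_0,C$, depending only on $k$, with the following property. Let $m\ge3$, and let $v$ be an integer vector with $\|v\|_\infty<2^m$. Then $v^{\otimes k}$ is a linear combination of at most $Cm(\log m)^C$ $k$-th powers of integer vectors whose entries are less than $2^{m_0}$ in absolute value.*

*Proof.* For real $m\ge1$, let $R(m)$ be the number of powers needed in the worst case. Then $R(m)=1$ for $m\le m_0$.

For $m>m_0$, put $n=\lceil m^{1/3}\rceil$ and $B=\lceil m^{2/3}\rceil$. Write $v=\sum_{r=0}^{n-1}2^{Br}v_r$, with integer vectors satisfying $\|v_r\|_\infty<2^B$, and set $v(t)=\sum_rt^rv_r$.

The tensor $v(t)^{\otimes k}$ is a polynomial in $t$ of degree less than $kn$. By Lagrange interpolation, $v^{\otimes k}=v(2^B)^{\otimes k}$ is a combination of $v(1)^{\otimes k},\dots,v(kn)^{\otimes k}$. If $m_0$ is large enough, these integer vectors satisfy
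$$
\|v(t)\|_\infty<2^B(kn)^n\le2^{m'},\qquad\text{where }m':=2m^{2/3}\le m^{3/4}.
$$
Thus $R(m)\le2km^{1/3}R(m')$, which says that
$$
\frac{R(m)}m\le4k\,\frac{R(m')}{m'}.
$$
After $O(\log\log m)$ iterations the argument is at most $m_0$. The bound follows. ∎

*Proof of Theorem 3, part 1.* Let $v$ be the truncation in (6). The vector $2^m\sqrt d\,v$ has integer entries less than $2^{2m}$ in absolute value. By Lemmas 3 and 2(a), $v^{\otimes k}\in V_k(S)$ with $|S|\le Cm(\log m)^C$. Take $m=\lceil M/(\log M)^{C'}\rceil$ with $C'$ large, so that $|S|\le M/2$. By (6), $\mathbb E\,\delta_k(u,S)^2\le C4^{-m}\le e^{-m}$. ∎

### B.3 The rate $M^{-(q-1)}$

Fix an integer $T\ge k$ with $2^T\le d$. Give each coordinate $j\in[d]$ an independent, uniformly random bit string. For a binary word $\omega$, let $B_\omega$ be the set of coordinates whose string begins with $\omega$.

**Step 1: The splitting procedure.** For a tuple $(j_1,\dots,j_k)\in[d]^k$, maintain words $\omega_1,\dots,\omega_k$, all initially empty. If no word occurs $q$ or more times, the procedure *succeeds* and stops. Otherwise, take the first word that does. At every position $l$ holding this word, append the next bit of the string of $j_l$. The procedure *fails* if it has not succeeded after $T$ such rounds.

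At all times, any two of the words are either equal or neither is a prefix of the other. Distinct words therefore give disjoint sets $B_\omega$. The tuples that follow a given successful run form the box $B_{\omega_1}\times\dots\times B_{\omega_k}$, and no coordinate lies in $q$ of its sides. These boxes partition the set of successful tuples.

**Step 2: Counting the boxes.** Call a round *idle* if all the appended bits agree. Any other round splits a group of positions, so at most $k-1$ rounds are not idle. An idle round has two outcomes, and any other round has at most $2^k$. There are at most $(T+1)^k$ choices for the length of a run and its set of non-idle rounds. The number of boxes is thus at most $C(T+1)^k2^T$.

**Step 3: The mass of the failing tuples.** Suppose the tuple has exactly $k-r$ distinct coordinates. Positions with the same coordinate always hold the same word. Each round therefore reads fresh bits from at least $\max(1,q-r)$ distinct coordinates. Given the past, the round is idle with probability at most
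$$
\pi_r=2^{-\max(0,\,q-1-r)}.
$$
A union bound over the set of non-idle rounds shows that the tuple fails with probability at most $C(T+1)^k\pi_r^T$.

There are at most $k^kd^{k-r}$ such tuples. By Hölder's inequality, $\mathbb E\prod_lu_{j_l}^2\le\mathbb Eu_1^{2k}\le Cd^{-k}$. Since $d\ge2^T$,
$$
\mathbb E\sum_{\text{failing tuples}}\ \prod_lu_{j_l}^2\le C(T+1)^k\sum_{r=0}^{k-1}d^{-r}\pi_r^T\le C(T+1)^k2^{-(q-1)T}.\tag{8}
$$

**Step 4: The approximation.** Let $v$ be the truncation in (6) with $m=qT$. Let $X$ be the tensor $v^{\otimes k}$ with the entries at failing tuples set to zero.

The restriction of $v^{\otimes k}$ to a box is a sum of $(2m)^k$ products of digit vectors, each factor restricted to one side of the box. Every such product satisfies the hypothesis of Lemma 2(b). Hence $\mathrm{Sym}\,X\in V_k(S)$ with $|S|\le C(T+1)^{2k}2^T$.

The map $\mathrm{Sym}$ is a contraction that fixes $u^{\otimes k}$. So (6), (8) and the bound $|v_j|\le|u_j|$ give
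$$
\mathbb E\,\delta_k(u,S)^2\le C(T+1)^k2^{-(q-1)T}.
$$
Take the largest $T$ for which the bound on $|S|$ is at most $M$. Then $M/(\log M)^C\le2^T\le M\le d$. This proves the first bound in part 2. ∎

### B.4 The rate $1/M$ without logarithms

We use Maurey's sampling argument [Pisier, 1981]. For $r\le0$ we have $\|u^{(r)}\|\le2^r$. For $r>0$, Markov's inequality gives $\|u^{(r)}\|\le2^{-r}\sqrt\kappa$. Hence
$$
L:=\sum_r\|u^{(r)}\|\le3\sqrt\kappa.
$$
Draw $r_1,\dots,r_k$ independently with probabilities $\|u^{(r)}\|/L$. Color each coordinate independently and uniformly with one of $k$ colors. Let $v_l$ be the restriction of $u^{(r_l)}/\|u^{(r_l)}\|$ to the coordinates of color $l$, and put
$$
X=(kL)^k\,v_1\otimes\dots\otimes v_k.
$$
Then $\|X\|\le(kL)^k$. The factors have disjoint supports, so Lemma 2(b) applies to $\mathrm{Sym}\,X$.

Given $u$, the mean of $X$ is $u^{\otimes k}$ with every entry that has a repeated index set to zero. The removed entries have squared norm at most $\binom k2\sum_ju_j^4\le k^2\kappa/d$. Averaging $n=\lfloor M/q^{3^k}\rfloor$ independent copies of $X$ gives
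$$
\mathbb E\,\delta_k(u,S)^2\le\frac{\mathbb E(kL)^{2k}}n+\frac{k^2\,\mathbb E\kappa}d\le\frac CM.
$$
This completes part 2. ∎

## C Lower Bounds

### C.1 Above the critical degree

By (3), it suffices to prove part 3 when the identity $\Delta=\sum_\alpha\Delta_\alpha t^\alpha$ has degree exactly $k-1$. Let $n$ be its number of variables. Let $J=(j_1,\dots,j_n)$ be uniform on $[d]^n$, and for $t\in\mathbb R^d$ write
$$
\Delta_J(t)=\Delta(\sqrt d\,t_{j_1},\dots,\sqrt d\,t_{j_n}).
$$
By homogeneity, $\Delta_J(s)=0$ for every admissible $s$ and every $J$.

**Step 1: A typical realization of $W$.** We claim that there are constants $\Lambda,\eta>0$ such that, with probability at least $1/2$,
$$
\sum_iu_iu_i^\top\preceq\Lambda I\qquad\text{and}\qquad\mathbb P_J\big(|\Delta_J(u_i)|\ge\eta\big)\ge\tfrac34\quad\text{for all }i.\tag{9}
$$
The first statement follows from (4).

For the second, choose $\eta_0>0$ such that $|\Delta|\ge\eta_0$ with probability at least $0.9$ at a standard Gaussian point. The fraction of tuples $J$ with $|\Delta_J(w_i)|\ge\eta_0$ has mean at least $0.9(1-n^2/d)$. It changes by at most $n/d$ when one entry of $w_i$ changes. By the bounded differences inequality and a union bound, this fraction is at least $3/4$ for all $i$, with probability at least $1-Ce^{-cd}$. By (4), we may take $\eta=2^{-k}\eta_0$.

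Fix $W$ satisfying (9), and fix any set $S$ of at most $Mp$ admissible vectors. Put $S'=S\cup\{u_1,\dots,u_p\}$, and let $\Pi_r$ be the orthogonal projection onto $V_r(S')$. Each $\Pi_r$ has rank at most $2Mp$.

**Step 2: Multiplication maps.** For $I\subset[n]$, let $\chi_I(J)=\bigotimes_{l\in I}\sqrt d\,e_{j_l}$, where $e_j$ are the coordinate vectors and $\chi_\emptyset=1$. Then $\mathbb E_J\,\chi_I\chi_I^\top$ is the identity matrix.

For a monomial $\alpha$ of $\Delta$, put $I_r=\{l:\alpha_l\ge r\}$ for $r=1,\dots,\mu$. These sets depend on $\alpha$, and
$$
\prod_l(\sqrt d\,t_{j_l})^{\alpha_l}=\prod_{r=1}^\mu\big\langle\chi_{I_r}(J),\,t^{\otimes|I_r|}\big\rangle.\tag{10}
$$
Put $k_1=1$ and $k_r=k_{r-1}+|I_r|$. For $r=2,\dots,\mu$, define
$$
Z_{\alpha,r}(J):(\mathbb R^d)^{\otimes k_{r-1}}\to(\mathbb R^d)^{\otimes k_r},\qquad F\mapsto\Pi_{k_r}\big(F\otimes\chi_{I_r}(J)\big).
$$
The projection does not change inner products with powers of vectors in $S'$. Hence
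$$
\langle Z_{\alpha,r}F,\,t^{\otimes k_r}\rangle=\langle F,\,t^{\otimes k_{r-1}}\rangle\,\langle\chi_{I_r},\,t^{\otimes|I_r|}\rangle\qquad\text{for }t\in S'.\tag{11}
$$
Summing over an orthonormal basis of the domain gives
$$
\mathbb E_J\|Z_{\alpha,r}\|_{\rm F}^2=\operatorname{Tr}\Pi_{k_r}\le2Mp.\tag{12}
$$

**Step 3: Avoiding the large singular values.** Let $\theta>0$. By (12), the expected number of singular values of $Z_{\alpha,r}$ above $\sqrt\theta$ is at most $2Mp/\theta$. Call the corresponding right singular vectors *exceptional*.

Let $K(J)\subset\mathbb R^d$ consist of the vectors $v$ such that, for every $\alpha$ and $r$, the tensor $Z_{\alpha,r-1}\cdots Z_{\alpha,2}\,v$ is orthogonal to the exceptional vectors of $Z_{\alpha,r}$. For $r=2$, this tensor is $v$ itself. Each exceptional vector imposes one linear condition on $v$. Therefore
$$
\mathbb E_J\operatorname{codim}K(J)\le\frac{C_0Mp}\theta,
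$$
where $C_0$ is $2\mu$ times the number of monomials of $\Delta$. By construction,
$$
\|Z_{\alpha,\mu}\cdots Z_{\alpha,2}\,v\|\le\theta^{(\mu-1)/2}\|v\|\qquad\text{for }v\in K(J).\tag{13}
$$
Let $v_i(J)$ be the orthogonal projection of $u_i$ onto $K(J)$. By (9), $\sum_i(1-\|v_i(J)\|^2)\le\Lambda\operatorname{codim}K(J)$. Choosing $\theta=4\Lambda C_0M$ gives
$$
\frac1p\sum_i\mathbb E_J\big(1-\|v_i(J)\|^2\big)\le\frac14.\tag{14}
$$

**Step 4: The separating tensors.** Put $\epsilon_i(J)=\operatorname{sign}\Delta_J(u_i)$, and define
$$
F_i=\sum_\alpha\Delta_\alpha\,\mathbb E_J\Big[\epsilon_i(J)\ \chi_{I_1}(J)\otimes Z_{\alpha,\mu}\cdots Z_{\alpha,2}\,v_i(J)\Big].
$$
This tensor has order $1+|\alpha|=k$. By (10) and (11),
$$
\langle F_i,t^{\otimes k}\rangle=\mathbb E_J\big[\epsilon_i(J)\,\langle v_i(J),t\rangle\,\Delta_J(t)\big]\qquad\text{for }t\in S'.
$$
Taking $t\in S$ shows that $F_i\perp V_k(S)$. Taking $t=u_i$, and using (9) and (14), gives
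$$
\frac1p\sum_i\langle F_i,u_i^{\otimes k}\rangle=\frac1p\sum_i\mathbb E_J\big[\|v_i(J)\|^2\,|\Delta_J(u_i)|\big]\ge\eta\Big(\frac34-\frac14\Big)=\frac\eta2.
$$

The entries of $\chi_{I_1}(J)$ are orthonormal random variables. Bessel's inequality therefore gives $\|\mathbb E_J[\chi_{I_1}\otimes R]\|^2\le\mathbb E_J\|R\|^2$ for every tensor-valued function $R$ of $J$. Together with (13), this yields
$$
\|F_i\|\le\theta^{(\mu-1)/2}\sum_\alpha|\Delta_\alpha|\le CM^{(\mu-1)/2}.
$$
Finally, $\langle F_i,u_i^{\otimes k}\rangle\le\|F_i\|\,\delta_k(u_i,S)$, so
$$
\frac1p\sum_i\delta_k(u_i,S)^2\ge\Big(\frac1p\sum_i\delta_k(u_i,S)\Big)^2\ge cM^{-(\mu-1)}.
$$
On the event (9) this holds for every $S$, which proves part 3. ∎

### C.2 The exponential lower bound

By (3), it suffices to treat $k=2$. Put $N=\lfloor Mp\rfloor$.

**Step 1: Finitely many subspaces.** Each admissible vector is constant on the classes of some coloring $[d]\to[q]$. Given a list of $N$ colorings, let $U$ be the span of all tensors $f'\otimes\tilde f''$, where $f$ and $\tilde f$ are indicators of classes of the same coloring. As in (4), primes denote the two halves of a vector. There are at most $q^{Nd}$ such subspaces, each of dimension at most $q^2N$.

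For every $S$, the off-diagonal blocks of all matrices in $V_2(S)$ lie in one such $U$. Hence
$$
\|w_i\|^2\,\delta_2(u_i,S)\ge\operatorname{dist}(w_i'\otimes w_i'',\,U).\tag{15}
$$
Let $Y_i$ be the linear map $v\mapsto\Pi_U(w_i'\otimes v)$, where $\Pi_U$ is the orthogonal projection onto $U$. On the event (4),
$$
\sum_i\|Y_i\|_{\rm F}^2\le\|W\|_{\rm op}^2\dim U\le CMp.
$$
Since $M\le cd$, for every $U$ at least $3p/4$ indices satisfy $\|Y_i\|_{\rm F}^2\le d/32$.

**Step 2: A small-ball bound.** Fix $U$ and $0<\varepsilon\le1/10$. Call $i$ *close* if
$$
\|w_i'\|\ge\tfrac12,\qquad\|Y_i\|_{\rm F}^2\le d/32,\qquad\operatorname{dist}(w_i'\otimes w_i'',U)\le\varepsilon.
$$
Condition on a value of $w_i'$ that satisfies the first two requirements. At most $d/4$ squared singular values of $Y_i$ exceed $1/8$. The nonnegative quadratic form
$$
v\mapsto\operatorname{dist}^2(w_i'\otimes v,U)=\|w_i'\|^2\|v\|^2-\|Y_iv\|^2
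$$
therefore has at least $d/4$ eigenvalues that are at least $1/8$.

The vector $w_i''$ is Gaussian and independent of $w_i'$. The chi-square bound $\mathbb P(\chi_n^2\le tn)\le(et)^{n/2}$, with $n=\lceil d/4\rceil$ and $t=32\varepsilon^2$, shows that $i$ is close with probability at most $(10\varepsilon)^{d/4}$.

**Step 3: The union bound.** For fixed $U$, these events are independent across $i$. The probability that some $U$ has at least $p/2$ close indices is thus at most
$$
q^{Mpd}\,2^p\,(10\varepsilon)^{pd/8}.
$$
This is at most $1/4$ when $10\varepsilon=(4q^M)^{-8}$.

Combining this with Step 1 and (15), we find that with probability at least $1/2$, every $S$ leaves at least $p/4$ indices with $\delta_2(u_i,S)\ge\varepsilon/4$. Hence $\mathcal T_2(M)\ge\varepsilon^2/128\ge e^{-CM}$. This proves part 4. ∎

## D The Critical Degree for One-Bit Weights

We prove Remark 3. By Appendix A.2, it suffices to bound $\mathcal T_2$.

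**Bounded $p$.** Repeat Appendix C.1 with $\Delta=t_1^2-t_2^2$, but start the chain from scalars, so that $k_1=0$. Then $K(J)$ is either $\mathbb R$ or $\{0\}$. Replace $v_i(J)$ by the projection of the scalar $1$ onto $K(J)$. Inequality (14) now holds with $\theta=4C_0Mp$, and the separating tensors have order two. This gives $\mathcal T_2(M)\ge c/(Mp)$. For bounded $p$, it matches the upper bound in Theorem 3.

**Proportional $p$.** The codebook $\{0,1\}$ has no quadratic identity, because a quadratic form that vanishes at all $e_j$ and $e_j+e_l$ is zero. By Appendix B.2, the truncation $v$ therefore satisfies $vv^\top=\sum_fb_f\,ff^\top$, with at most $M/2$ vectors $f\in\{0,1\}^d$.

Let $\mathbf 1$ be the all-ones vector. Direct expansion gives
$$
ff^\top-\operatorname{diag}(f)=\frac{(2f-\mathbf 1)^{\otimes2}-\mathbf 1^{\otimes2}}4+\sum_jf_j\,\frac{\mathbf 1^{\otimes2}-(\mathbf 1-2e_j)^{\otimes2}}4.
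$$
The $d+1$ sign vectors $\mathbf 1$ and $\mathbf 1-2e_j$ can be shared by all $p$ directions. They fit in the remaining budget $Mp/2$ once $M\ge4\gamma$.

Summing over $f$ shows that the off-diagonal part of $vv^\top$ lies in $V_2(S)$. The diagonal part has squared norm at most $\kappa/d$. With (6), we obtain
$$
\mathcal T_2(M)\le\exp\big(-M/(\log M)^C\big)+C/d.\qquad∎
$$
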